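# Instance-Optimal Regret of Contextual MDPs with Uniform Emissions and a Home State

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual Markov decision process (CMDP), a few hidden states generate $Y$ contexts through an unknown mapping. We determine how much regret this mapping costs, separately for each hidden MDP. We assume a recognizable home state to which every policy returns, uniform emissions on blocks of equal size, and a known compact family of regular hidden MDPs. Regularity includes unique optimal actions and separated states.

At horizon $N\ge Y$, the best regret compatible with learning the whole family is $Y^{1-1/\kappa}$, up to a factor $\log^3N$ and constants independent of $Y$ and $N$. The order $\kappa$ is a positive integer or infinity. It is finite exactly when an open-loop plan is optimal. Every integer occurs, and the largest finite order with $X$ hidden states is $2^{\Theta(X)}$. One algorithm attains all the rates in a family. We also give ergodic examples on which optimism over the family has regret polynomial in $Y$, although polylogarithmic regret is attainable.

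**Keywords:** Contextual Markov decision process, block MDP, regret lower bound, instance optimality, collisions.

## 1 Introduction

An agent in a CMDP observes contexts, while its rewards and transitions depend on hidden states. Each context belongs to one hidden state, but the agent is not told which. [Azizzadenesheli et al., 2016] ask whether it can perform as well as an agent that knows this mapping. Their bounds consist of a regret bound for the hidden MDP and an additive term. That term is governed by the time needed to cluster every context, which they bound by a multiple of $Y/O_{\min}^2$. Here $O_{\min}$ is the smallest nonzero emission probability.

When contexts are numerous, the additive term dominates for a long time. How small can it be made for a given hidden MDP? A worst-case lower bound does not settle this, because some hidden MDPs can be controlled without decoding their contexts. Even then, the agent must check that decoding would not reveal a better policy.

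We find the cost of this check for regular CMDPs with a home state and uniform emissions on equal blocks. When two trajectories show the same context, they have passed through the same hidden state. Trees of such collisions carry information about the hidden MDP long before most contexts have been seen. The size of the trees needed to rule out better policies determines the regret.

## 2 Summary of Results

There are $X$ hidden states besides home, $A$ actions and $Y$ contexts. The hidden MDP $M$ belongs to a known compact family $\mathcal M$. We keep $\mathcal M$ fixed and let $Y$ and $N\ge Y$ grow. Section 5 assigns to $M$ an order $\kappa(M)\in\{1,\dots,4^X\}\cup\{\infty\}$, which does not depend on $Y$ or $N$. We put $1/\infty=0$.

**Theorem (Informal Result on Regret).** *Under Assumptions 1 and 2 below, one algorithm has regret*
$$O\big(Y^{1-1/\kappa(M)}\log^3N\big)$$
*on every $M\in\mathcal M$. If $\kappa(M)\ge2$, every algorithm with regret $o(N)$ throughout $\mathcal M$ has regret $\Omega(Y^{1-1/\kappa(M)})$ on $M$.*

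**Remark 1.** With the mapping known, regret $O(\log N)$ is attainable under these assumptions. The power of $Y$ is therefore entirely the price of the mapping. Its exponent can only be $0,\frac12,\frac23,\frac34,\dots$ or $1$, and each value occurs.

**Remark 2.** The order can be finite and as large as $2^{X/4-3}$. Among sublinear prices, the worst is thus $Y^{1-2^{-\Theta(X)}}$. The examples have invertible transition matrices, and their optimal behaviour is to stay at home.

**Remark 3.** In this model, the ergodicity assumed by [Azizzadenesheli et al., 2016] leaves only the exponents $0$ and $1$. For each $k\ge2$ we give an ergodic instance of exponent $0$ on which optimism, as defined in Section 6.3, costs $\Omega(Y^{1-1/k})$. This bears on their closing question about optimism in models with clustering.

## 3 Related Literature

CMDPs are now usually called block MDPs. [Jedra et al., 2023] give nearly optimal guarantees for recovering their mapping. The closest regret result is that of [van Vuren et al., 2025], who prove that $\widetilde\Theta(\sqrt N+Y)$ is the worst-case rate for identifiable episodic models with nearly uniform transitions and emissions. [Lu and Zhang, 2026] obtain the worst-case rate for context-lumpable bandits. These model classes differ from ours. To our knowledge, the optimal power of $Y$ for each individual hidden MDP has not been determined before.

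Instance optimality against confusing alternatives is developed in [Graves and Lai, 1997], and for communicating MDPs in [Boone and Maillard, 2025]. Those results fix the observation space and let $N\to\infty$. [Wagenmaker and Foster, 2023] study general finite-time versions. Our rivals are confusing alternatives at the hidden level.

Moment matching gives lower bounds of the form $Y^{1-1/k}$ for distributions [Raskhodnikova et al., 2009], and the same power governs the estimation of collision probabilities [Acharya et al., 2017]. Matching moments at Chebyshev nodes is classical; see for example [Kong and Valiant, 2017]. [Kong et al., 2020] estimate optimal values in linear contextual bandits with too few samples to learn a policy. Random mappings are a standard tool for lower bounds in block MDPs, as in [Krishnamurthy et al., 2025].

[Larsen and Skou, 1991] characterize probabilistic bisimulation by tests that copy a state; see also [van Breugel et al., 2005]. Lemma 1 is a quantitative variant in which collisions supply the copies. Finally, [Lattimore and Szepesvári, 2017] show that optimism is not instance-optimal in linear bandits.

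## 4 Preliminaries

A hidden MDP has states $\{o\}\cup[X]$, transition matrices $T_a$ and mean rewards $r(x,a)$. Rewards are Bernoulli, and independent of the next state given $(x,a)$. The interaction is a single trajectory starting at the *home* $o$. An *excursion* runs from one visit to home until the next.

**Assumption 1 (Emissions).** *Home emits one known context. Each other state emits uniformly from its own block of $m$ contexts, so $Y=Xm+1$. The mapping from contexts to states is otherwise unknown.*

Let $\eta^*$ be the optimal average reward. Under part (a) below, the optimality equation has a unique solution $h$ with $h(o)=0$ [Puterman, 1994, Chapter 8]. The *gaps* are
$$\Delta(x,a)=\eta^*+h(x)-r(x,a)-T_ah(x)\ge0 .$$

**Assumption 2 (Regularity).** *The family $\mathcal M$ is compact and closed under relabelling of $[X]$. For some $\gamma>0$, each member is $\gamma$-regular:*

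*(a) Every state is reachable from home. Every stationary policy reaches home almost surely from every state.*

*(b) Nonzero transition probabilities are at least $\gamma$, and mean rewards lie in $[\gamma,1-\gamma]$.*

*(c) Each state has one action $\pi^*(x)$ of gap zero. All other gaps are at least $\gamma$.*

*(d) For each action, the laws of (reward, next state) from two different states of $[X]$ are at least $\gamma$ apart in total variation.*

The set of all $\gamma$-regular MDPs is one such family. Invertibility of the matrices $T_a$ implies (d) for some $\gamma$.

The learner knows $\mathcal M$, $Y$ and $N$. We write $\mathrm{Reg}_N(M)$ for the maximum over mappings of $N\eta^*-\mathbb E\sum_{t\le N}r_t$.

A *plan* $w=(w_1,w_2,\dots)$ plays $w_t$ at step $t$ of every excursion. It is *optimal* if its average reward $\eta^w$ equals $\eta^*$. We call $M$ *open-loop* if it has an optimal plan. Let $F(M)$ be the set of states that $\pi^*$ can visit from home, including home.

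## 5 Learning from Collisions

We first define the statistics that collisions provide. We then combine them with a spectral step to obtain the algorithm.

### 5.1 Tree Tests

Fix a set $F\ni o$ of *visible* states. A *probe* is a starting state in $F$ and a finite sequence of actions. Its *record* lists the resulting rewards and states, with each state outside $F$ replaced by $*$.

An *$F$-test of order $k$* consists of $k$ probes, a prescribed record for each, and $k-1$ *links*. Each link joins two $*$-positions in different probes, and the links form a tree on the probes. The *value* of the test is the probability that independent runs produce the prescribed records and have equal hidden states at the two ends of every link.

**Lemma 1.** *If two regular MDPs agree on all $F$-tests of order at most $4^X$, they have the same optimal average reward.*

Suppose $M$ is open-loop. A *rival* of $M$ is an $M'\in\mathcal M$ such that $\eta^*(M')>\eta^*(M)$ and $M'$ has the same rewards and transitions as $M$ at all pairs $(x,\pi^*(x))$ with $x\in F(M)$. Playing optimally in $M$ never exposes a rival.

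**Definition (Order).** *If $M$ is open-loop, $\kappa(M)$ is the least $k\ge1$ such that every rival differs from $M$ on some $F(M)$-test of order at most $k$. Otherwise $\kappa(M)=\infty$.*

By Lemma 1, every open-loop $M$ has $\kappa(M)\le4^X$. If $\pi^*$ visits all states, tests of order one reveal every parameter, so $\kappa(M)\in\{1,\infty\}$. This is the dichotomy of Remark 3.

**Lemma 2.** *Suppose the blocks of $F$ are known. The value of an $F$-test of order $k$ can be estimated within $\epsilon\le1$, with probability $1-\delta$, from $O_k\big(m^{1-1/k}\epsilon^{-2}\log(2/\delta)\big)$ runs of its probes.*

Test values are polynomials in the parameters of the MDP. Apply Hilbert's basis theorem to their differences on a pair of MDPs. This gives a finite set $\mathcal T_{F,k}$ of tests of order at most $k$ such that agreement on $\mathcal T_{F,k}$ implies agreement on all tests of order at most $k$.

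### 5.2 Algorithm

There is a finite set $\mathcal W$ of plans that contains an optimal plan for every open-loop member of $\mathcal M$ (Supplementary A). The states visited by a plan can be made visible just by following it.

**Lemma 3.** *For $w\in\mathcal W$, a spectral method recovers the blocks of all states that $w$ can visit, up to labelling, from $O(Y\log N)$ excursions under $w$. It fails with probability $O(1/N)$.*

**Algorithm 1**

1. Follow each plan in $\mathcal W$ for $O(\log N)$ excursions. Let $w$ have the largest empirical average reward.
2. Follow $w$ and recover the blocks that it visits, using Lemma 3. Label them arbitrarily and let $F$ consist of these labels and home.
3. For $k=1,\dots,4^X$:
   - Estimate each test in $\mathcal T_{F,k}$ within $1/\log N$, with $\delta=1/N$.
   - Retain the members of $\mathcal M$ whose values are within $1/\log N$ of these estimates.
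   - If $w$ is optimal in all retained members, follow $w$ for the remaining time.
4. Play uniformly for $O(Y\log N)$ excursions. Compute a policy on contexts by empirical value iteration (Supplementary C) and follow it.

Step 2 is long, but it incurs no gaps when $w$ is optimal. The regret then comes mainly from the last round of Step 3.

### 5.3 Guarantee on Regret

**Theorem 1 (Upper Bound).** *Under Assumptions 1 and 2, each $M\in\mathcal M$ has a constant $C=C(M,\mathcal M)$ such that, for all $N\ge Y$, Algorithm 1 satisfies*
$$\mathrm{Reg}_N(M)\le C\,Y^{1-1/\kappa(M)}\log^3N .$$

## 6 Limits of Improvement

We now show that the exponent in Theorem 1 is optimal, and determine how large the order can be.

### 6.1 Lower Bound on Regret

Given $F$, let $U=[X]\setminus F$ be nonempty. Fix the blocks of $F$ and divide the remaining contexts into $m$ fixed *bundles* of size $|U|$. Match each bundle to $U$ by an independent uniform bijection. Let $\mathbb P_M$ be the law of the learner's transcript, including its random seed, under this random mapping. A *detour* is a maximal run of steps outside $F$.

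**Lemma 4.** *Suppose two $\gamma$-regular MDPs $M,M'$ agree on all $F$-tests of order less than $k$, where $k\ge2$. For every learner and horizon, and every transcript event $E$ on which there are at most $n\le m$ detours,*
$$|\mathbb P_M(E)-\mathbb P_{M'}(E)|\le C\Big(\frac{n^k}{m^{k-1}}+\frac nm\Big),$$
*where $C$ depends only on $k$, $X$ and $\gamma$.*

The bound holds however much time the learner spends inside $F$.

**Theorem 2 (Lower Bound).** *Under Assumptions 1 and 2, let $\kappa=\kappa(M)\ge2$. There are $c>0$ and $Y_0$, and a rival $M'$ when $\kappa<\infty$, such that for all $N\ge Y\ge Y_0$ and every learner:*

*(a) if $\kappa<\infty$, then $\mathrm{Reg}_N(M)\ge cY^{1-1/\kappa}$ or $\mathrm{Reg}_N(M')\ge cN$;*

*(b) if $\kappa=\infty$, then $\mathrm{Reg}_N(M)\ge cY$.*

### 6.2 Hidden MDPs of High Order

**Theorem 3 (Possible Orders).** *In each case below there is a family satisfying Assumption 2, with invertible transition matrices, and an open-loop member $M$ with the stated order.*

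*(a) For every $k\ge1$: $X=k+2$, $A=2$ and $\kappa(M)=k$.*

*(b) For all $L,s\ge2$: $X=s^2(L+1)$, $A=s$ and $\kappa(M)\ge2^{L-2}$.*

*In (b), taking $s=2$ gives $\kappa(M)\ge2^{X/4-3}$. Taking $s=L$ allows $\gamma=1/(256L^2)$.*

The last choice shows that the order can be $2^{\Omega(X^{1/3})}$ with $1/\gamma=O(X)$. Enlarging a family cannot reduce the order, so these lower bounds on $\kappa$ also hold in the family of all $\gamma$-regular MDPs.

The construction in (b) has layers of good and bad states. A good state has a secret action that leads to a good state one layer down. Since the secret action is random, one continuation cannot tell a good state from a bad one, and two are needed. Each of these faces the same problem in the next layer, so the required tree doubles at every layer.

### 6.3 Optimism

Call a learner *optimistic* if, before seeing each context $y_t$, it forms a set $\mathcal C_t$ of CMDPs with hidden MDPs in $\mathcal M$ and selects a member with largest $\eta^*$. It then plays that member's optimal action for $y_t$. The only requirement on the sets is that, on every CMDP of the family, they all contain the truth with probability at least $0.9$.

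**Theorem 4 (Cost of Optimism).** *For every $k\ge2$ there is a family satisfying Assumption 2, with $X=k+2$ and $A=2$, in which every stationary policy is ergodic and every $T_a$ is invertible. Under Assumption 1, on one member and for $N\ge Y\ge Y_0$, every optimistic learner has regret $\Omega(Y^{1-1/k})$, whereas Algorithm 1 has regret $O(\log^3N)$.*

This concerns optimism over the CMDP family. The algorithm of [Azizzadenesheli et al., 2016] is optimistic over auxiliary MDPs and is not literally covered.

## 7 Conclusion

For regular CMDPs with a home state and uniform emissions on equal blocks, the price of the unknown mapping is $Y^{1-1/\kappa}$ up to logarithms. It is sublinear exactly when an open-loop plan is optimal. Even then, the exponent can be exponentially close to one in the number of hidden states.

We have not optimized the constants or the computation, which may depend heavily on the hidden MDP and the family. The classification remains open for general emissions, for ties between optimal actions, and without a home state.

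## Supplementary

Constants $c,C>0$ never depend on $Y$, $N$ or the mapping. Constants used by the algorithm depend only on $X,A,\gamma$.

### A. Basic Facts

**Return times.** Starting from $\{o\}$, repeatedly add every state from which each action enters the current set with positive probability. All states are eventually added, since otherwise a stationary policy could avoid home forever. Thus, under any learner and after any history, the next visit to home occurs within $X+1$ steps with probability at least $\gamma^{X+1}$. The time $\tau$ until that visit satisfies
$$\mathbb P(\tau\ge s)\le C\lambda^s,\qquad \mathbb E\tau\le H, \tag{1}$$
where $\lambda<1$ and $H$ depend only on $X,\gamma$.

The value $h(x)$ is the expected sum of $r_t-\eta^*$ under $\pi^*$ until home is reached. Hence $|h|\le H$, and all gaps are bounded. Telescoping gives
$$N\eta^*-\sum_{t\le N}r_t=\sum_{t\le N}\Delta(x_t,a_t)+\xi_N, \tag{2}$$
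where $\xi_N$ is $h(x_{N+1})$ plus a martingale with bounded increments. So $|\mathbb E\xi_N|\le H$ and $\mathbb E\xi_N^2\le CN$.

**Plans.** Stopping (2) at the end of an excursion shows that $(\eta^*-\eta^w)\mathbb E\tau$ is the expected sum of gaps in an excursion under $w$. Thus $w$ is optimal exactly when it almost surely uses only optimal actions.

Let $R_1=\{o\}$, and let $R_{t+1}$ be the non-home states reachable in one step from $R_t$ under $\pi^*$. By induction on $t$, $M$ is open-loop exactly when $\pi^*$ is constant on each $R_t$. These actions, with a fixed action when $R_t$ is empty, form an optimal plan. It is determined by $\pi^*$ and the supports of the transitions, so only finitely many such plans exist. Let $\mathcal W$ consist of them and the constant plans.

There are finitely many combinations of a plan in $\mathcal W$ and a support pattern. Hence there is a constant $\ell_0$ such that every state-action pair that such a plan can use is used at some step $t\le\ell_0$ with probability at least $\gamma^{\ell_0}$. Consequently,
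$$\eta^*-\eta^w\in\{0\}\cup[g,\infty),\qquad g=\gamma^{\ell_0+1}/H. \tag{3}$$

By (1), the expected reward and length of an excursion, under a plan or a stationary policy, are uniformly convergent series of polynomials in the parameters. So $\eta^w$ and $\eta^*$ are continuous on $\mathcal M$.

### B. Tests and Clustering

**Proof of Lemma 1.** Tests of order one give $r(z,a)$ and $T_a(z,z')$ for $z,z'\in F$. This settles the case where $U=[X]\setminus F$ is empty. Otherwise let $\Omega$ be the disjoint union of the copies of $U$ in the two MDPs.

A *rooted test* is a test in which one probe, the root, starts at a variable state outside $F$. The root may have no actions, and links may meet its first position. Its value is a function on $\Omega$. Let $V_k$ be the span of these functions over rooted tests of order at most $k$. We need three properties.

1. $V_1$ contains $1$, $r(\cdot,a)$ and $T_a(\cdot,z)$ for $z\in F$. Each $V_k$ is preserved by $f\mapsto\sum_{x'\in U}T_a(\cdot,x')f(x')$. For the latter, prepend one step to the root and sum over its reward.

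2. If $f\in V_k$, $k\le4^X$ and $z\in F$, then $\sum_{x\in U}T_a(z,x)f(x)$ is the same in both MDPs. Prepending a step from $z$ expresses it through ordinary tests.

3. There is a positive function $\mu$ on $\Omega$ such that $\mu ff'\in V_{k+l}$ whenever $f\in V_k$ and $f'\in V_l$. Take $\mu(x)$ to be the sum, over action sequences of length at most $X$, of the probability of ending at $x$ from home. It is positive by Assumption 2(a). Prepend such a sequence to the root of the second test, and link the junction to the start of the first root. Summing over the sequences and their records gives $\mu ff'$.

The spaces $V_1\subseteq V_2\subseteq V_4\subseteq\cdots$ have dimensions between $1$ and $2X$. Hence $V_k=V_{2k}=:V$ for some $k\le2^{2X-1}$. By property 3 with $f'=1$, multiplication by $\mu$ maps $V$ into itself. It is injective and therefore onto. So $ff'=\mu^{-1}(\mu ff')\in V$ for all $f,f'\in V$.

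Thus $V$ is an algebra of functions on a finite set, containing the constants. It is closed under pointwise maxima, because $|f|$ is a polynomial in $f$ by interpolation.

Let $v_n$ be the optimal $n$-step values, with $v_0=0$. We claim that $v_n$ agrees on $F$ in the two MDPs and that its restriction to $\Omega$ lies in $V$. Given the claim for $n$, the Bellman update lies in $V$ by property 1 and closure under maxima. It agrees on $F$ by property 2. Finally, $\eta^*=\lim_n v_n(o)/n$. □

**Proof of Lemma 2.** Run each probe $n\ge Bm^{1-1/k}$ times, where $B\ge1$. Let $Z$ count the tuples, with one run per probe, that have the prescribed records and equal *contexts* along every link. Given the hidden states, contexts are independent and uniform in their blocks. So $Zm^{k-1}/n^k$ is an unbiased estimate of the value.

Disjoint tuples are independent. At most $\binom ks n^{2k-s}$ ordered pairs of tuples share exactly $s\ge1$ runs. Their links contain a spanning tree on $2k-s$ runs, so both tuples are counted with probability at most $m^{-(2k-s-1)}$. The variance of the estimate is therefore at most
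$$\sum_{s=1}^k\binom ks\frac{m^{s-1}}{n^s}\le\sum_{s=1}^k\binom ks B^{-s}m^{s/k-1}\le\frac{2^k}{B}.$$
Take $B=2^{k+2}\epsilon^{-2}$, apply Chebyshev's inequality, and use the median of $O(\log(2/\delta))$ repetitions. □

**Proof of Lemma 3.** Fix $2\le t\le\ell_0$. Let $F_t$ be the non-home states that $w$ can occupy at step $t$. Each is occupied with probability at least $\gamma^{\ell_0}$. Write $z=(r_t,y_{t+1})$, replacing the home context by a uniform choice among $m$ dummy symbols. Let $p_x$ be the law of $z$ given $x_t=x$. By Assumption 2(d), these laws are $\gamma$-separated.

Let $K(y,z)$ be the probability that the excursion reaches step $t$ and shows $(y,z)$ there. The matrix $K$ has rank at most $X$, and its row and column sums are at most $1/m$. Let $\widehat K$ be its empirical version from $n$ excursions.

We use the matrix Bernstein inequality [Tropp, 2012, Theorem 1.6]. For independent centred $d_1\times d_2$ matrices with $\|Z_i\|\le R$,
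$$\mathbb P\Big(\Big\|\sum Z_i\Big\|\ge u\Big)\le(d_1+d_2)\exp\Big(-\frac{u^2}{2\sigma^2+2Ru/3}\Big),$$
where $\sigma^2=\max\{\|\sum\mathbb EZ_iZ_i^\top\|,\|\sum\mathbb EZ_i^\top Z_i\|\}$. Here $R=2$ and $\sigma^2\le n/m$. For any fixed $\zeta>0$, taking $n=C_\zeta m\log N$ gives $\|\widehat K-K\|\le\zeta/m$ with probability at least $1-1/N$.

Let $\widetilde K$ be the best rank-$X$ approximation of $\widehat K$. Then $\widetilde K-K$ has rank at most $2X$ and norm at most $2\zeta/m$. By Cauchy–Schwarz, the absolute values of its entries sum to at most $C\zeta$. So each block contains a row with $\ell_1$ error at most $C\zeta/m$.

Let $\widetilde p_y$ be row $y$ of $\widetilde K$ divided by its $\ell_1$ norm, ignoring zero rows. The true rows for $F_t$ have norm at least $\gamma^{\ell_0}/m$. For small $\zeta$, each $x\in F_t$ therefore has a context $y_x$ with $\|\widetilde p_{y_x}-p_x\|_1\le\gamma/8$.

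Form the Scheffé sets $S_{yy'}=\{z:\widetilde p_y(z)>\widetilde p_{y'}(z)\}$, as in [Devroye and Lugosi, 2001]. For $x\ne x'$, the set $S=S_{y_xy_{x'}}$ maximizes $\widetilde p_{y_x}(S)-\widetilde p_{y_{x'}}(S)$. Hence
$$p_x(S)-p_{x'}(S)\ge\gamma-4\cdot\gamma/8=\gamma/2.$$

Now take $Cm\log N$ fresh excursions. By Chernoff's and Hoeffding's inequalities, with probability $1-O(1/N)$ every context of $F_t$ appears at step $t$, and its empirical probabilities of all the sets $S_{yy'}$ are accurate within $\gamma/10$. Two such contexts then share a block exactly when all their estimates differ by at most $\gamma/4$. Take the union of the recovered blocks over $t\le\ell_0$. □

### C. Proof of Theorem 1

By (2), it suffices to bound the expected sum of gaps. Each step of the algorithm will fail with probability $O(1/N)$, so failures contribute $O(1)$.

**Steps 1 and 2.** By (1) and Bernstein's inequality, $C\log N$ excursions estimate each $\eta^w$ within $g/3$. By (3), the selected plan is optimal whenever $M$ is open-loop. Step 1 costs $O(\log N)$. Step 2 costs nothing if $w$ is optimal and $O(Y\log N)$ otherwise. Relabel $M$ to agree with the labels chosen in Step 2. This preserves membership in $\mathcal M$ and the order.

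**Step 3.** To run a probe, follow $w$ until its starting state appears, play its actions, and return home. This takes $O(1)$ steps in expectation, and the runs are independent. By Lemma 2, round $k$ costs $O(Y^{1-1/k}\log^3N)$. When the estimates are accurate, the true MDP is retained, so the algorithm never commits to a suboptimal plan.

Suppose $\kappa=\kappa(M)<\infty$. Then $w$ is optimal and $F=F(M)$. Let $\mathcal B$ be the set of members in which $w$ is not optimal. It is compact by (3) and continuity.

If $M'\in\mathcal B$ agrees with $M$ on tests of order one, it agrees at every pair $(x,\pi^*(x))$ with $x\in F$, because all successors of these pairs are visible. Then
$$\eta^*(M')>\eta^w(M')=\eta^*(M),$$
so $M'$ is a rival. It follows that every member of $\mathcal B$ differs from $M$ on a test in $\mathcal T_{F,\kappa}$. By compactness, the largest difference on these tests is at least some $c_M>0$ throughout $\mathcal B$.

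Once $2/\log N<c_M$, no member of $\mathcal B$ is retained in round $\kappa$. The algorithm commits by that round and incurs no further gaps. Smaller values of $N$ are absorbed in the constant.

**Step 4.** It remains to treat $\kappa=\infty$. We first choose a discount factor $\beta<1$, depending only on $X$ and $\gamma$, for which $\pi^*$ is optimal with gaps at least $\gamma/2$.

The discounted value of $\pi^*$ is $V=\eta^*/(1-\beta)+h+u$, where $u$ is the discounted value of the reward $-(1-\beta)T_{\pi^*}h$. So $|u|\le H$, and stopping at home gives $|u(x)-u(o)|\le2(1-\beta)H^2$. Therefore
$$V(x)-r(x,a)-\beta T_aV(x)=\Delta(x,a)+O\big((1-\beta)H^2\big).$$
The left side vanishes at $a=\pi^*(x)$. For $\beta$ close enough to one, it is at least $\gamma/2$ at every other action, as required.

We apply phased value iteration [Kearns and Singh, 1999] to the contexts. Under uniform play, each context-action pair occurs in an excursion with probability at least $c/m$. For any fixed $J$, $O(Y\log N)$ excursions thus supply $J$ independent batches of $C\log N$ samples per pair, except with probability $1/N$.

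Starting from zero, perform $J$ empirical discounted Bellman updates, each with a new batch. By Hoeffding's inequality and a union bound, each update adds error at most any prescribed constant $\zeta$. The final error in the $Q$-values is at most $(\zeta+\beta^J)/(1-\beta)$. Choose this below $\gamma/4$. The greedy policy then plays $\pi^*$ at every context, and Step 4 costs $O(Y\log N)$. □

Applying Step 4 directly to the hidden states proves the $O(\log N)$ bound in Remark 1.

### D. Lower Bounds

**Proof of Lemma 4.** The transcript determines the visible states, the detours and the bundle of every other observation. Form a multigraph on detours by linking consecutive visits to each bundle. Call the transcript *simple* if this graph is a forest whose components have fewer than $k$ detours. Loops and parallel edges count as cycles.

*Simple transcripts have the same probability in both models.* Fix the seed and a simple transcript. Consider a hidden path compatible with its visible states, and average the emission probabilities over the mapping. The result is a constant, depending only on the transcript, times the indicator of the following condition: two visits to the same bundle have equal hidden states exactly when they show equal contexts.

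In this indicator, replace each factor $\mathbb 1[x_s\ne x_t]$ by $1-\mathbb 1[x_s=x_t]$ and expand. Each term partitions the visits to each bundle and requires hidden states to be constant on the parts. Link consecutive visits in each part. The new graph is still a forest with components of size less than $k$. Indeed, the incidence graph between detours and bundles is a forest, and we have only split its bundle vertices.

Cut the trajectory at its visits to $F$, obtaining probes with prescribed records. For each term, the sum over hidden paths factors into values of $F$-tests of order less than $k$. These agree in $M$ and $M'$. The coefficients and the learner's action probabilities are also the same.

*Other transcripts with few detours are unlikely.* The bundle of an emission is uniform whatever the hidden state. We may therefore draw in advance independent uniform bundles $u_{i,s}$ for step $s$ of detour $i$.

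A transcript that is not simple contains a *witness* with $j$ detours and $l$ links. This is either a tree with $(j,l)=(k,k-1)$ or a cycle with $j=l<k$. Viewed as a graph on individual visits, its links form a forest.

Fix the detour indices and linked positions of a possible witness. The required equalities among the $u_{i,s}$ hold with probability $m^{-l}$. Condition on the whole array and on the mapping. By (1), applied to the detours in time order, they reach all the linked positions with probability at most $\prod_i C\lambda^{s_i}$. Here $s_i$ is the largest linked position in detour $i$.

There are at most $2k$ link ends, so the sum of these products over positions is bounded by a constant. There are at most $n^j$ choices of detours and a bounded number of shapes. In either model, the probability of a non-simple transcript with at most $n$ detours is thus at most
$$C\Big(\frac{n^k}{m^{k-1}}+\sum_{j=1}^{k-1}\frac{n^j}{m^j}\Big).$$
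Since $n\le m$, the lemma follows. □

**Proof of Theorem 2(a).** Put $F=F(M)$. Choose a rival $M'$ that agrees with $M$ on all tests of order less than $\kappa$. Since $M'\ne M$ and $\kappa\ge2$, some state lies outside $F$. Put $d=\eta^*(M')-\eta^*(M)$. Take $n=\lfloor c_1m^{1-1/\kappa}\rfloor$, with $c_1$ small enough that the bound in Lemma 4 is at most $0.1$.

Suppose $\mathrm{Reg}_N(M)<cY^{1-1/\kappa}$. The set $F$ is closed under $\pi^*$, so each detour begins with an action of gap at least $\gamma$. For small $c$ and large $Y$, (2) and Markov's inequality show that there are at most $n$ detours with probability at least $0.9$.

For large $N$, Chebyshev's inequality gives $|\xi_N|\le dN/3$ with probability at least $0.9$ in each model. Define
$$E=\Big\{\text{at most }n\text{ detours, and }\sum_{t\le N}r_t\le N\big(\eta^*(M)+d/3\big)\Big\}.$$
Then $\mathbb P_M(E)\ge0.8$, so $\mathbb P_{M'}(E)\ge0.7$. By (2) in $M'$, the sum of gaps there is at least $dN/3$ with probability at least $0.6$. It is always nonnegative. The regret averaged over mappings is therefore at least $dN/5-H$. □

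**Proof of Theorem 2(b).** Let $t$ be the first index at which $\pi^*$ is not constant on $R_t$. Use the random mapping with $F=\{o\}$, and put $n=\lfloor m/(4t)\rfloor$.

Consider an excursion starting by time $n$. Condition on the seed and on the earlier observations and hidden states. Draw in advance the bundles for steps $2,\dots,t$ of the excursion. For large $m$, they are distinct and previously unvisited with probability at least $1/2$. On this event, each context is uniform in its bundle whatever the hidden state. We may thus draw and fix these contexts as well, independently of the transitions and rewards.

Let $a_1,\dots,a_t$ be the actions the learner would take if the excursion continued and every reward were $1$. Let $s\le t$ be the first index at which $a_s$ is suboptimal for some $x\in R_s$. The earlier actions agree with $\pi^*$ throughout $R_1,\dots,R_{s-1}$. So with probability at least $\gamma^{2t}$, the excursion reaches $x$ at step $s$ with all earlier rewards equal to $1$. Its first $t$ steps therefore have expected total gap at least $\gamma^{2t+1}/2$.

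By (1), the expected number of excursions starting by time $n$ is at least $n/H$. Also $n+t\le N$ for large $Y$. Equation (2) gives regret $\Omega(Y)$. □

### E. Constructions

**From layered tasks to hidden MDPs.** A *task* has layers $L,\dots,0$. It starts uniformly in layer $L$, and each action moves down one layer. Some states of layer $0$ are goals.

Take two tasks with the same states and goals, whose optimal probabilities of reaching a goal satisfy $v'-v\ge\delta>0$. Suppose that at each state of either task, either all actions have the same transition law, or one action has optimal success probability at least $\delta$ above all others. Put
$$\ell=L+2,\qquad \epsilon=\frac{\delta}{32\ell},\qquad \theta=\frac14+\frac{v+v'}{8\ell}.$$

Turn each task into an MDP as follows.

- Inside the task, the mean reward is $\frac14+\frac14\mathbb 1[\text{goal}]+\epsilon\mathbb 1[a=0]$. Layer $0$ leads home.
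- At home, action $0$ stays there with mean reward $\theta$. Every other action enters the task with mean reward $\frac14+\epsilon\mathbb 1[a=1]$.

Call the resulting matrices $S_a$. Define $M$ and $M'$ by the transitions $T_a=\frac34I+\frac14S_a$. Passing from $S_a$ to $T_a$ multiplies $h$ by four and leaves $\eta^*$ and the gaps unchanged. We can therefore compute with $S_a$.

A tour through the task has length $\ell$. Its best average reward is at most $\theta-3\epsilon$ in $M$ and at least $\theta+4\epsilon$ in $M'$. Thus staying is optimal in $M$, entering is optimal in $M'$, and the other gaps at home are at least $\epsilon$. Inside the task, all routes from a given state to home have equal length. The gap of each non-best action is therefore either $\epsilon$ or at least $\delta/4-\epsilon\ell\ge\epsilon$.

Each $T_a$ is strictly diagonally dominant, hence invertible. Any two of its rows are at least $1/2$ apart in total variation. All states in the tasks below are reachable, so both MDPs are regular. We can take $\gamma$ to be the minimum of $\epsilon$ and the smallest nonzero transition probability.

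Let $\mathcal M$ consist of the relabellings of $M$ and $M'$. Then $M$ is open-loop with $F(M)=\{o\}$, and its rivals are the relabellings of $M'$. So $\kappa(M)$ is the least order of an $\{o\}$-test separating $M$ from $M'$.

For a test, let $\mathcal G$ be the graph on its positions whose edges are the probe steps and the links. This graph is a tree. If the test has order $k$, it has at most $2k$ leaves.

**Proof of Theorem 3(a).** Layer $1$ has states $1,\dots,k$. Layer $0$ has one goal and one other state. From $j$, action $1$ reaches the goal with probability
$$q_j=\tfrac12+\tfrac14\cos(\alpha+2\pi j/k),$$
where $\alpha=\pi/k$ in $M$ and $\alpha=0$ in $M'$. Action $0$ reaches it with a common probability $q_0\in(\frac12+\frac14\cos\frac\pi k,\frac34)$, different from all the $q_j$ in both models. Then $v=q_0<v'$, and the conditions above hold for some $\delta>0$.

Expanding in complex exponentials shows that $\sum_jq_j^d$ is independent of $\alpha$ for $d<k$. For $d=k$, it is a constant plus a nonzero multiple of $\cos k\alpha$, so it differs between the models.

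Consider a test of order less than $k$, and write its value as a sum over hidden states. Fix which positions lie in layer $1$, and fix the states at all other positions. On each connected component of the layer-$1$ positions in $\mathcal G$, the state must be a single $j$. Since $\mathcal G$ is a tree, the component meets each probe in an interval. It therefore has at most one exit to layer $0$ per probe.

Only these exits have weights that depend on $j$. The component thus contributes $\sum_jP(q_j)$, where $P$ has degree less than $k$ and is the same in both models. Hence the test values agree.

For order $k$, take $k$ probes from home with actions $(1,1,0)$. Require their second positions to be $*$, link these positions, and require each third reward to be $1$. Summing over the remaining record entries gives
$$(4k)^{-k}\sum_j\big(\tfrac14+\epsilon+q_j/16\big)^k .$$
This differs between the models, so one of the tests in the sum separates them. □

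**Proof of Theorem 3(b).** Every layer has states $(b,c)\in\mathbb Z_s^2$, and the actions are $\mathbb Z_s$. A state is *good* if $b=0$ and *bad* otherwise. The good states of layer $0$ are the goals.

In the task for $M'$, action $a$ moves from $(b,c)$ to $(b',c')$ in the next layer. The coordinate $c'$ is uniform. If $b=0$, then $b'=c-a$. Otherwise $b'$ is uniform and independent of $c'$. The task for $M$ is the same, except that every state of layer $L$ moves to a uniform state of layer $L-1$.

In $M'$, a good state succeeds surely by playing $a=c$. By induction, a bad state in layer $i$ has optimal failure probability $(1-1/s)^i$. Hence
$$1-v=(1-1/s)^L,\qquad 1-v'=(1-1/s)^{L+1},$$
and the conditions hold with $\delta=(1-1/s)^L/s$. Nonzero transition probabilities are at least $1/(4s^2)$. For $s=L$, we have $\delta\ge1/(4L)$ and $\epsilon\ge1/(256L^2)$, giving the stated $\gamma$.

To bound the order, consider two spaces of functions on a layer:
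$$\mathsf B=\{f(b)\},\qquad \mathsf C=\Big\{\mathbb 1[b=0]\chi(c):\sum_c\chi(c)=0\Big\}.$$
Their sum consists of the functions that ignore $c$ when $b\ne0$, so it is an algebra. For $n\ge1$, let $W_n$ be the space of functions that are arbitrary at home, lie in $\mathsf B$ on layer $0$, and on each layer $i\ge1$ lie in
$$\begin{cases}\mathbb R1,& n<2^{i-1},\\ \mathbb R1+\mathsf C,&2^{i-1}\le n<2^i,\\ \mathsf B+\mathsf C,&n\ge2^i.\end{cases}$$

*Products.* We have $W_nW_{n'}\subseteq W_{n+n'}$. On layer $i\ge1$, either one factor is constant or $n+n'\ge2^i$. Multiplication by a reward probability or by the indicator of a record symbol preserves $W_n$. Such functions lie in $\mathsf B$ on layer $0$ and are constant on every other layer.

*Transitions.* Between consecutive layers of $M'$, the matrices preserve constants and act as follows, where $\bar f$ is the mean of $f$.

| Input | Image under $S_a$, one layer up | Image under $S_a^\top$, one layer down |
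|---|---|---|
| $f(b)\in\mathsf B$ | $\bar f+\mathbb 1[b=0]\,(f(c-a)-\bar f)$ | $\bar f$ |
| $\mathbb 1[b=0]\chi(c)\in\mathsf C$ | $0$ | $\chi(b+a)/s$ |

The space $\mathsf B$ on layer $i-1$ and the space $\mathsf C$ on layer $i$ enter $W_n$ at the same threshold $2^{i-1}$. Transitions to and from home produce only constants on layers. So $T_a$ and $T_a^\top$ preserve $W_n$.

If $n<2^{L-1}$, functions in $W_n$ are constant on layer $L$ and lie in $\mathbb R1+\mathsf C$ on layer $L-1$. On such functions, the operators of $M$ and $M'$ coincide.

*Evaluation.* Root $\mathcal G$ at the start of a probe and sum out the hidden states from the leaves inward. The function obtained at a vertex is the product of its record factors and of the functions at its children. Each child's function is first transformed by $T_a$, by $T_a^\top$ or, across a link, by the identity.

Suppose $2k<2^{L-1}$. By induction, a vertex whose subtree has $n$ leaves carries a function in $W_n$ that is the same in both models. All tests of order $k<2^{L-2}$ therefore have equal values. □

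**Proof of Theorem 4.** Use the construction of Theorem 3(a), but let both actions at home enter the task, with mean reward $\frac14+\epsilon\mathbb 1[a=0]$. Every stationary policy now induces an irreducible aperiodic chain. The matrices remain invertible and the MDPs remain regular. The same calculations give $\eta^*(M')>\eta^*(M)$ and agreement on all $\{o\}$-tests of order less than $k$.

In $M$, action $0$ is optimal everywhere and visits every state. Thus $\kappa(M)=1$, and Theorem 1 gives regret $O(\log^3N)$.

Now consider an optimistic learner under the random mapping with $F=\{o\}$. Put $n=\lfloor c_1m^{1-1/k}\rfloor$ with $c_1$ small. Let $E$ be the event that the selected hidden MDP is a relabelling of $M'$ at all times $t\le n$. The coverage requirement gives $\mathbb P_{M'}(E)\ge0.9$. Lemma 4, at horizon $n$, gives $\mathbb P_M(E)\ge0.8$.

Fix $2\le t\le n$. Condition on the seed and on the observations and hidden states before time $t$, and suppose a relabelling of $M'$ is selected at time $t$. Its optimal policy plays action $1$ on at least $m$ contexts. For large $m$, at least $m-Xn\ge m/2$ of these lie in unvisited bundles.

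The state $x_t$ differs from home with conditional probability at least $1/4$. Given this, each context in an unvisited bundle appears with probability $1/(Xm)$. So the learner plays action $1$ with conditional probability at least $1/(8X)$. Summing over $t$ and using (2),
$$\mathrm{Reg}_N(M)\ge\frac{0.8\,\gamma\,(n-1)}{8X}-H=\Omega\big(Y^{1-1/k}\big).\qquad\square$$
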